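\documentclass[10pt,letterpaper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\XX}{\mathbb{X}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ls}{\lesssim}
\newcommand{\gs}{\gtrsim}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathrm{id}}

\title{Learning without manifold learning requires a manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
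A function on an unknown manifold can be learned by averaging the labels against a localized radial kernel, with no training and no estimate of the manifold.
We determine on which data sets such one-shot approximation works.
Assuming only an upper bound on the measure of balls, we prove for every non-integer $\gamma>1$ that the kernel average of Mhaskar and O'Dowd satisfies the optimal uniform error bound for $C^\gamma$ functions if and only if the data come from a positive $C^{\gamma-1}$ density on a $C^\gamma$ manifold without boundary.
Reweighting the samples does not remove the need for a manifold: an arbitrary compact set on which stable weighted averages have order $\gamma$ is a $C^\gamma$ manifold near each point of a dense open subset.
Finally, for the Gaussian kernel and an arbitrary distribution, the part of the distribution where the bias has any order greater than one is a mixture of densities on countably many $C^1$ manifolds.
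This gives a converse to the pointwise convergence theorem for graph Laplacians.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic task in machine learning is to approximate $f(y)=\mathbb{E}_\tau(z|y)$ from a sample $\mathcal{D}=\{(y_j,z_j)\}_{j=1}^M$ of an unknown distribution $\tau$.
Let $\nu$ be the marginal distribution of $y\in\RR^D$, and let $\XX$ be its support.
The manifold hypothesis states that $\XX$ is a smooth manifold of some small dimension $q$.
A function of smoothness $\gamma$ can then be learned with uniform error $(\log M/M)^{\gamma/(q+2\gamma)}$, the optimal rate for $q$ variables \cite{stone}.

Mhaskar and O'Dowd \cite{MO} reached this rate, for $\gamma<2$, without optimization and without estimating charts or eigenfunctions.
They place the data on a sphere $\SS^Q\subset\RR^{Q+1}$ and use a localized polynomial kernel $K_n(x,y)=n^{-q}\Phi_{n,q}(x\cdot y)$.
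After division by their density estimate, as in their experiments, the approximation is
\begin{equation}\label{eq:oneshot}
F_n(\mathcal{D};x)=\frac{\sum_{j=1}^M z_jK_n(x,y_j)}{\sum_{j=1}^M K_n(x,y_j)}.
\end{equation}
The first problem at the end of \cite{MO} asks for methods with better error estimates, both on unknown manifolds and on more general compact sets.

There are good reasons to hope that the manifold is only an artifact of the proof.
The formula \eqref{eq:oneshot} makes sense on any set.
For $\gamma\le1$, local averaging attains the optimal rate on very general metric spaces \cite{kpotufe}.
For every $\gamma$, trained estimators attain it, in mean square and up to logarithms, on every set of box dimension $q$ \cite{nakada,hamm,nagler}.
On the other hand, real data may well lie on fractals or on sets with corners and crossings.
So it matters whether one-shot approximation needs the manifold hypothesis.

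The purpose of this paper is to prove that it does, and to find exactly how much smoothness it needs.
Our main theorem (cf.\ Theorem~\ref{thm:main}) has the following form.

\begin{theorem}[\textbf{Informal statement}]
Suppose that balls of radius $r$ have $\nu$-measure $O(r^q)$, and let $\gamma>1$ be a non-integer.
The approximation \eqref{eq:oneshot}, with the kernel of \cite{MO}, satisfies the optimal error bound for all $f\in C^\gamma$ if and only if $\XX$ is a $q$-dimensional $C^\gamma$ manifold without boundary and $\nu$ has a positive $C^{\gamma-1}$ density on it.
\end{theorem}

We note some features of this theorem and of its two companions.
\begin{enumerate}
\item The manifold is a conclusion. We assume no tangent spaces, connectedness or flatness. For general kernels, even the integrality of $q$ is proved rather than assumed.
\item The direct and converse statements match at every non-integer order. In particular, the restriction $\gamma<2$ in \cite{MO} is unnecessary. A classical converse theorem reads the smoothness of a function from its rate of approximation. Here the rate determines the smoothness of the data set.
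\item One may give the samples weights that depend on the data and on the scale, as in density normalization or quadrature. The set must still be a manifold near each point of a dense open subset (Theorem~\ref{thm:weights}). This holds for every compact set, and the weights may have either sign.
\item For the Gaussian kernel there is an almost everywhere version with no hypothesis at all on $\nu$ (Theorem~\ref{thm:general}).
\end{enumerate}
Thus, beyond order one, a method for general compact sets has to leave the class of stable radial kernel averages studied here.

We discuss related work in Section~\ref{sec:related} and outline the proof in Section~\ref{sec:overview}.
Section~\ref{sec:background} contains background material.
The main results are stated in Section~\ref{sec:main}, illustrated in Section~\ref{sec:examples} and proved in Section~\ref{sec:proofs}.
The appendix verifies that the kernels of \cite{MO} satisfy our assumptions.

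\section{Related ideas}\label{sec:related}

With a positive kernel, \eqref{eq:oneshot} is the Nadaraya--Watson estimator.
Its bias, divided by the squared bandwidth, is the graph Laplacian, whose convergence on manifolds underlies much of manifold learning \cite{belkin,coifman}.
Uniform bounds for kernel smoothing on manifolds are given in \cite{bae}, and local polynomials are studied in \cite{bickel}.
Berenfeld and Hoffmann \cite{berenfeld} construct radial kernels of high order, and estimate a $C^\gamma$ density on an unknown $C^{\gamma+1}$ manifold at the optimal rate.
High order approximation by Gaussians on smooth manifolds appears in \cite{tang,lei}.
Our direct estimate rests on an expansion of the same kind as theirs, arranged to use the least possible smoothness.
All of these works assume a manifold.
The contribution of the present paper is the converse.

\begin{example}
Let $\nu$ be the natural measure on the middle thirds Cantor set, let $f(y)=y$, and use a Gaussian kernel of width $r$.
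At $x=0$ all the mass lies on one side, so the bias has exact order $r$.
This is the familiar boundary effect, and on the Cantor set it occurs at every gap.
The argument does not extend to general sets.
Every compact set has extreme points, yet on a uniformly sampled sphere the bias is only $O(r^2)$.
Nor does it extend to kernels or weights that change sign, which might cancel a one-sided bias. \qed
\end{example}

The results closest to our converse come from geometric measure theory.
The bias of \eqref{eq:oneshot} on linear functions is the displacement of a local center of mass.
Mattila and Preiss \cite{MP} used measures for which this displacement vanishes to deduce rectifiability from the existence of principal values of singular integrals.
Square functions built from such displacements are related to integer dimension and rectifiability in \cite{MV,JNT,villa}.
David, Kenig and Toro \cite{DKT} and Preiss, Tolsa and Toro \cite{PTT} start instead from precise asymptotics for the mass of balls.
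They obtain a $C^{1,\beta}$ manifold, for some $\beta>0$, away from a singular set.
Azzam, David and Toro \cite{ADT} obtain rectifiable pieces of mixed dimensions for doubling measures that are close to flat ones in a transport distance.

We borrow several ideas from this literature.
Lowering the dimension by repeated blow-up goes back to Marstrand's theorem (see \cite[Chapter 14]{mattila}).
Trapping a support in the zero set of an analytic function is an idea of Kirchheim and Preiss \cite{KP}.
Our iteration for smoothness follows the scheme of Campanato \cite{campanato}.
To our knowledge, the following are new: regularity at every point with the exact exponent, the treatment of signed weights that change with the scale, and rectifiability from centers of mass without any density or doubling assumption.

\section{An overview of the proof}\label{sec:overview}

Let $\sigma_n$ be the large sample limit of \eqref{eq:oneshot}.
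The function $\sigma_n(f)$ is smooth at scale $1/n$ in a neighborhood of $\XX$, however rough $\XX$ may be.
If $\sigma_n(\id)-\id$ is small on $\XX$, then $\XX$ nearly lies in the zero set of a smooth vector field.
After a blow-up, it lies exactly in the zero set of an analytic one.

The danger is that this field vanishes identically.
We show that it cannot when the blow-up lies in a half space, since a measure on a half line cannot have a gap in its spectrum (Lemma~\ref{lem:half}).
Hence every hole in a blow-up lets us lower its dimension, and finitely many blow-ups lead to a linear subspace.

Flatness at one scale then improves itself.
If a polynomial $G$ is small on $\XX$ near $x$, then $\sigma_n(G)$ is small, smooth and very close to $G$ on $\XX$.
Subtracting its Taylor polynomial from $G$ gives a better defining equation for $\XX$ at a smaller scale.
Iteration produces a $C^\gamma$ graph (Lemma~\ref{lem:flat}).

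Without weights, the divergence of the vector field is tied to the growth of mass with the scale.
This identity supplies a flat scale at \emph{every} point (Lemma~\ref{lem:every}).
The tangential part of the bias is essentially a wavelet transform of the density, and so determines its smoothness (Lemma~\ref{lem:density}).
For arbitrary distributions we replace compactness by a quantitative argument, in which the Borel--Cantelli lemma shows that the local dimension cannot rise again as the scale decreases.

\section{Background}\label{sec:background}

We fix the smoothness classes in Section~\ref{sub:smooth}, the kernels in Section~\ref{sub:kernels}, and the notion of blow-up in Section~\ref{sub:blowups}.

\subsection{Smoothness of functions and sets}\label{sub:smooth}

Throughout, $\gamma>1$ is not an integer and $m=\lfloor\gamma\rfloor$.
We write $B(x,r)$ for a closed Euclidean ball, $\|\cdot\|_\XX$ for the supremum norm on $\XX$, $\HH^d$ for the $d$-dimensional Hausdorff measure, and $C^\beta$ for the H\"older space of order $\beta$.

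A point $x$ of a compact set $\XX\subset\RR^D$ is a \emph{smooth point of dimension $d$} if, near $x$ and after a rotation, $\XX$ is the graph of a $C^\gamma$ map on an open subset of $\RR^d$.
For $d=0$ this means that $x$ is isolated.
A measure $\nu$ with support $\XX$ is \emph{$q$-regular}, for a real $q>0$, if $\nu(B(x,r))\sim r^q$ for $x\in\XX$ and $0<r\le1$.

\medskip\noindent\textbf{The constant convention.}
\textit{We write $A\ls B$ if $A\le cB$, where $c$ may depend on fixed objects such as $D$, $\gamma$, $\nu$ and the kernels, but not on the scale or the sample size. If also $B\ls A$, we write $A\sim B$.}
\medskip

We use two classical criteria for smoothness; see \cite{campanato} and \cite[Chapter VI, \S5.3]{stein}.

\begin{proposition}\label{prop:holder}
Let $\beta>0$ be a non-integer and let $U\subset\RR^d$ be open.

{\rm(a)} Let $u$ be continuous on $U$. Suppose that for each $t\in U$ there is a polynomial $P_t$ of degree $<\beta$ with $|u(s)-P_t(s)|\le c|s-t|^\beta$ on $U$, where $c$ is independent of $t$. Then $u$ is locally $C^\beta$.

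{\rm(b)} Let $w\in L^\infty(\RR^d)$. Suppose that $\sup_{t\in U}|\int\phi(s)w(t+\rho s)\,ds|=O(\rho^\beta)$ as $\rho\to0$ whenever $\hat\phi\in C_c^\infty(\RR^d\setminus\{0\})$. Then $w$ agrees almost everywhere on $U$ with a locally $C^\beta$ function.
\end{proposition}

\subsection{Localized kernels}\label{sub:kernels}

\begin{definition}\label{def:kernel}
The kernels $K_n(x,y)=k_n(n^2|x-y|^2)$, with $k_n\in C^\infty[0,\infty)$, are \textbf{admissible} if the following hold.
\begin{enumerate}
\item $\sup_{n,t}(1+t)^S|k_n^{(j)}(t)|<\infty$ for all $j$ and $S$.
\item $k_n$ converges pointwise to a function $k$ with $k(0)\ne0$.
\item $K(y)=k(|y|^2)$ extends holomorphically to a strip $|\operatorname{Im}y|<c$ in $\mathbb{C}^D$, where it decays faster than every power.
\end{enumerate}
For an integer $q\ge1$, they are \textbf{adapted to $(q,\gamma)$} if in addition
\begin{equation}\label{eq:moments}
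\int_{\RR^q}k(|s|^2)\,ds\ne0,\qquad
\left|\int_{\RR^q}k_n(|s|^2)|s|^{2l}\,ds\right|\ls n^{2l-\gamma}\quad\text{for integers $l$ with } 0<2l<\gamma.
\end{equation}
\end{definition}

The first two conditions imply that $k_n(|y|^2)\to K(y)$ in the Schwartz space.
The Gaussian kernels, $k_n(t)=e^{-t/2}$, are admissible, and are adapted to $(q,\gamma)$ for all $q$ and all $\gamma<2$.

The kernels of \cite{MO} are defined as follows.
Let $h\ge0$ be smooth on $[0,\infty)$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.
Let $Z_\ell(x\cdot y)$ be the reproducing kernel of the spherical harmonics of degree $\ell$ on $\SS^q$, for the normalized volume measure.
Then
\[
\Phi_{n,q}(t)=\sum_{\ell\ge0}h(\ell/n)Z_\ell(t).
\]
The next proposition is proved in the appendix.

\begin{proposition}\label{prop:kernel}
There are admissible kernels, adapted to $(q,\gamma)$ for every $\gamma$, such that $K_n(x,y)=n^{-q}\Phi_{n,q}(x\cdot y)$ for all $x,y\in\SS^Q$.
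\end{proposition}

\subsection{Blow-ups}\label{sub:blowups}

Closed sets \emph{converge} if their distance functions converge locally uniformly.
Every sequence of closed sets containing $0$ has a convergent subsequence.
A \emph{blow-up} of a closed set $Y$, with \emph{centers} $x_i\in Y$, is a limit of $2^{j_i}(Y-x_i)$ for integers $j_i\to\infty$.
If all the centers equal $x$, it is a \emph{tangent set at $x$}.

By a diagonal argument, a blow-up of a blow-up of $Y$ is a blow-up of $Y$.
If the first centers converge to $x$, the new centers may be chosen to converge to $x$ as well.
Likewise, a tangent set at $0$ of a tangent set at $x$ is a tangent set at $x$.

Suppose that $Y$ is the support of a $q$-regular measure $\nu$, and that $Z$ is a blow-up of $Y$.
Along a subsequence, the measures $2^{qj_i}\nu(x_i+2^{-j_i}\,\cdot)$ converge weakly to a measure $\mu$ with support $Z$, and $\mu(B(z,r))\sim r^q$ for all $z\in Z$ and $r>0$.
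Hence, for a linear subspace $L$,
\begin{equation}\label{eq:dim}
Z\subset L\ \Longrightarrow\ q\le\dim L,\qquad Z=L\ \Longrightarrow\ q=\dim L.
\end{equation}
A \emph{half $d$-plane} is a set $\{y\in L:y\cdot e\ge0\}$, where $\dim L=d\ge1$ and $0\ne e\in L$.

\section{Function approximation on compact sets}\label{sec:main}

Let $\nu$ be a probability measure with compact support $\XX\subset\RR^D$, and let $q>0$ be real.
We take the form of the error bound in \cite[Theorem 5.1]{MO} as the definition of success.

\begin{definition}\label{def:learn}
The one-shot method \textbf{learns at order $\gamma$} on $\nu$ if there is a constant $C$ with the following property.
Let $\tau$ have marginal $\nu$, let $|z|\le1$, and let $\mathbb{E}_\tau(z|y)=f(y)$ with $\|f\|_{C^\gamma(\RR^D)}\le1$.
Then for all $n\ge C$, $0<\delta<1/2$ and $M\ge Cn^{q+2\gamma}\log(n/\delta)$, with probability at least $1-\delta$ the quotient \eqref{eq:oneshot} is defined on $\XX$ and
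\[
\|F_n(\mathcal{D};\circ)-f\|_\XX\le Cn^{-\gamma}.
\]
\end{definition}

For fixed $\delta$ and the largest permitted $n$, the error is $O((\log M/M)^{\gamma/(q+2\gamma)})$.
Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let the kernels be admissible, and assume that
\begin{equation}\label{eq:ball}
\nu(B(x,r))\ls r^q,\qquad x\in\XX,\ r>0.
\end{equation}

{\rm(a)} If the one-shot method learns at order $\gamma$ on $\nu$, then $q$ is an integer and $\XX$ is a $q$-dimensional $C^\gamma$ submanifold without boundary.

{\rm(b)} Let $q$ be an integer and let the kernels be adapted to $(q,\gamma)$.
Then the one-shot method learns at order $\gamma$ on $\nu$ if and only if $\XX$ is such a submanifold and $d\nu=f_0\,d\HH^q$ with $f_0>0$ and $f_0\in C^{\gamma-1}(\XX)$.
\end{theorem}

Together with Proposition~\ref{prop:kernel}, this gives the following.

\begin{corollary}
Let $q$ be an integer and let $\nu$ be a probability measure on $\SS^Q$ satisfying \eqref{eq:ball}.
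The one-shot method with the kernels $\Phi_{n,q}$ learns at every non-integer order $\gamma>1$ if and only if $\nu$ has a positive $C^\infty$ density on a compact $q$-dimensional $C^\infty$ manifold without boundary.
\end{corollary}

\begin{rem}
The estimate in \cite[Theorem 5.1]{MO} is stated for a multiple of the numerator of \eqref{eq:oneshot}, as an approximation to $ff_0$.
If such an estimate holds with $f_0$ bounded below, we may apply it also to $z\equiv1$ and divide.
So part (a) applies to that formulation too. \qed
\end{rem}

Next we allow weights and drop \eqref{eq:ball}.
Given finite signed measures $\nu_n$ on a compact set $\XX$, put
\begin{equation}\label{eq:sigma}
a_n(x)=\int K_n(x,y)\,d\nu_n(y),\qquad \sigma_n(f)(x)=\frac1{a_n(x)}\int f(y)K_n(x,y)\,d\nu_n(y).
\end{equation}
The choice $\nu_n=\nu$ gives the large sample limit of \eqref{eq:oneshot}.
One may also take $\nu_n=\sum_jw_{j,n}\delta_{y_j}$, with any number of samples and with weights computed from full knowledge of $\XX$.

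\begin{definition}
The weights $\nu_n$ are \textbf{stable} if there are $S_0,C_0>0$ such that, for large $n$,
\begin{equation}\label{eq:stable}
0<\int(1+n|x-y|)^{-S_0}\,d|\nu_n|(y)\le C_0|a_n(x)|,\qquad x\in\XX.
\end{equation}
\end{definition}

Stability says that the denominator is comparable to the total weight near $x$.
For example, it holds for the Gaussian kernel whenever $\nu$ is $q$-regular and $d\nu_n/d\nu\sim1$.

\begin{theorem}\label{thm:weights}
Let $\XX\subset\RR^D$ be any nonempty compact set.
Let the kernels be admissible and the weights stable, where $n$ need only run through the powers of $2$.

{\rm(a)} Suppose that
\begin{equation}\label{eq:repro}
\|\sigma_n(P)-P\|_\XX=O(n^{-\gamma})\qquad\text{for every polynomial $P$ of degree $<\gamma$.}
\end{equation}
Then the smooth points form a dense open subset of $\XX$.

{\rm(b)} If \eqref{eq:repro} holds and $\XX$ is the support of a $q$-regular measure $\nu$, then $q$ is an integer and $\nu$-almost every point is a smooth point of dimension $q$.

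{\rm(c)} If $\XX$ is the support of a $q$-regular measure $\nu$ and $q$ is not an integer, then
\[
\limsup_{n\to\infty}\,n\|\sigma_n(P)-P\|_{L^1(\nu)}>0
\]
for some coordinate function $P$.
\end{theorem}

Our last theorem assumes neither uniformity nor stability.
For any Borel probability measure $\nu$ on $\RR^D$, the bias of the Gaussian average on the coordinate functions is the vector $b_r(x)$, where
\begin{equation}\label{eq:gauss}
p_r(x)=\int e^{-|y-x|^2/2r^2}d\nu(y),\qquad b_r(x)=\frac1{p_r(x)}\int(y-x)e^{-|y-x|^2/2r^2}d\nu(y).
\end{equation}

\begin{theorem}\label{thm:general}
Let $\nu$ be any Borel probability measure on $\RR^D$.
Let $E^*$ be the set of $x$ such that $|b_r(x)|=O(r^{1+\alpha})$ as $r\to0$, for some $\alpha=\alpha(x)>0$.
Then, up to a $\nu$-null set, $E^*=E_0\cup\dots\cup E_D$, where $E_d$ is contained in countably many $d$-dimensional $C^1$ submanifolds and $\nu|_{E_d}$ is absolutely continuous with respect to $\HH^d$.
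\end{theorem}

The large sample limit of the normalized graph Laplacian is
\[
\mathcal{L}_rf(x)=\frac1{r^2p_r(x)}\int(f(y)-f(x))e^{-|y-x|^2/2r^2}d\nu(y).
\]
For a smooth positive density on a closed manifold, it converges as $r\to0$ \cite{belkin,coifman}.
Since $\mathcal{L}_r(\id)=b_r/r^2$, we obtain a converse.

\begin{corollary}
Suppose that $\mathcal{L}_rf(x)$ stays bounded as $r\to0$, for each coordinate function $f$ and $\nu$-almost every $x$.
Then $\nu$ is a countable mixture of densities on $C^1$ submanifolds.
\end{corollary}

\section{Examples}\label{sec:examples}

The first example applies the theorems. The other two show that their conclusions cannot be strengthened in the obvious ways.

\subsection{Fractals and rough curves}

The Koch curve and the Sierpi\'nski gasket carry regular measures of non-integer dimension.
By Theorem~\ref{thm:weights}(c), no stable weights give mean error $o(1/n)$ for all linear functions on these sets, even with noiseless labels.
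Integer dimension does not suffice either.
The four-corner Cantor set is $1$-regular but has no smooth points, so \eqref{eq:repro} fails on it for every $\gamma>1$.
Finally, consider normalized arc length on a simple closed $C^\beta$ curve in $\SS^Q$ that is not $C^{\beta'}$ for any $\beta'>\beta$.
By Theorem~\ref{thm:main}, the method with $\Phi_{n,1}$ learns at order $\gamma$ exactly when $\gamma\le\beta$.

\subsection{A crossing}

Let $\XX\subset\RR^2$ be a smoothly immersed figure eight that coincides with the coordinate axes near the origin.
Use the Gaussian kernel and $\nu_n=\HH^1|_\XX-\sqrt{2\pi}\,n^{-1}\delta_0$.
Near the origin, up to an error that is exponentially small together with its gradient,
\[
a_n(x)=\frac{\sqrt{2\pi}}n\Big(1-\big(1-e^{-n^2x_1^2/2}\big)\big(1-e^{-n^2x_2^2/2}\big)\Big).
\]
On the axes this expression is constant and its gradient vanishes.
Also, $\sigma_n(\id)-\id=n^{-2}\nabla a_n/a_n$.
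Away from the origin, Lemma~\ref{lem:direct} below applies.
So the weights are stable and \eqref{eq:repro} holds for all $\gamma<2$.
Thus exceptional points can occur in Theorem~\ref{thm:weights}, although they cannot in Theorem~\ref{thm:main}.

\subsection{A dense set of atoms}

Let $x_1,x_2,\dots$ be distinct points, dense in an infinite compact set.
Choose positive masses $w_j$ with sum $1$, such that $w_j\le2^{-j}\min_{i<j}|x_i-x_j|^2$ for $j\ge2$.
In $b_r(x_i)$, the atoms with $j<i$ contribute an exponentially small amount, and those with $j>i$ contribute $O(r^3)$.
Hence $\nu(E^*)=1$.
So Theorem~\ref{thm:general} must describe the measure, and can say nothing about its closed support.

\section{Proofs}\label{sec:proofs}

We prove Theorem~\ref{thm:weights} in Sections~\ref{sub:reduce} and~\ref{sub:flat}, Theorem~\ref{thm:main} in Sections~\ref{sub:integral} and~\ref{sub:discrete}, and Theorem~\ref{thm:general} in Section~\ref{sub:general}.

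\subsection{Reduction of dimension}\label{sub:reduce}

Assume \eqref{eq:stable}, and write $e_n(x)=n|\sigma_n(\id)(x)-x|$.
Call a closed set $Z\ni0$ \emph{balanced} if it carries a signed measure $\mu$ such that
\begin{equation}\label{eq:balanced}
\int\frac{d|\mu|(y)}{(1+|y|)^{S_0}}\le C_0,\qquad\int K\,d\mu=1,\qquad v(z):=\int(y-z)K(y-z)\,d\mu(y)=0\quad(z\in Z).
\end{equation}

\begin{lemma}\label{lem:balanced}
A limit of balanced sets is balanced.
If $\|e_n\|_\XX\to0$, then every blow-up of $\XX$ is balanced.
\end{lemma}

\begin{proof}
Any sequence $\mu_i$ satisfying the first bound in \eqref{eq:balanced} has a weakly convergent subsequence, whose limit $\mu$ satisfies the same bound.
Along it, $\int\phi_i\,d\mu_i\to\int\phi\,d\mu$ whenever $\phi_i\to\phi$ in the Schwartz space.
If $\mu_i$ is carried by $Z_i$ and $Z_i\to Z$, then $\mu$ is carried by $Z$.
This proves the first claim.

For the second, let $Z_i=n_i(\XX-x_i)\to Z$, and let $\mu_i$ be the image of $\nu_{n_i}/a_{n_i}(x_i)$ under $y\mapsto n_i(y-x_i)$.
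The first bound holds by \eqref{eq:stable}, and $\int k_{n_i}(|y|^2)\,d\mu_i=1$.
For $z=n_i(x-x_i)\in Z_i$,
\begin{equation}\label{eq:vi}
\left|\int(y-z)k_{n_i}(|y-z|^2)\,d\mu_i(y)\right|=\frac{|a_{n_i}(x)|}{|a_{n_i}(x_i)|}\,e_{n_i}(x)\ls(1+|z|)^{S_0}e_{n_i}(x).
\end{equation}
Passing to the limit gives \eqref{eq:balanced}.
\end{proof}

\begin{lemma}\label{lem:half}
If a balanced set $Z$ lies in a half $d$-plane, then some tangent set of $Z$ lies in a subspace of dimension $d-1$.
\end{lemma}

\begin{proof}
We work in the $d$-plane, identified with $\RR^d$ so that $Z\subset\{y_1\ge0\}$.
By the third condition of Definition~\ref{def:kernel}, $v$ is real analytic on $\RR^d$.
We claim that it is not identically zero.

Otherwise $(\nabla\hat K)\hat\mu=0$, with Fourier transforms taken in $\RR^d$.
Let $R=\sup\{|\xi|:\hat K(\xi)\ne0\}\in(0,\infty]$, and fix $\xi'\in\RR^{d-1}$ with $|\xi'|<R$.
The function $\hat K$ is radial and tends to $0$ as $|\xi|\to R$.
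So $\nabla\hat K\ne0$ on some sphere of radius between $|\xi'|$ and $R$.
Hence $\hat\mu$ vanishes on $I\times U$, for an open interval $I$ and a neighborhood $U$ of $\xi'$.

For $\phi\in C_c^\infty(U)$, the distribution $\chi\mapsto\langle\hat\mu,\chi\otimes\phi\rangle$ on $\RR$ is the Fourier transform of a tempered measure on $[0,\infty)$.
It is therefore the boundary value of a function holomorphic in a half plane.
Since it vanishes on $I$, it vanishes identically \cite[Section 3.1]{hormander}.
Thus $\hat\mu=0$ on $\RR\times U$.
(For $d=1$, omit $\xi'$, $U$ and $\phi$.)
As $\xi'$ was arbitrary, $\hat\mu=0$ on $\{|\xi|<R\}$.

Now $\hat K$ is a limit, in the Schwartz space, of functions compactly supported in this open set: use dilates if $R<\infty$, and cutoffs otherwise.
So $\int K\,d\mu=0$, contrary to \eqref{eq:balanced}.
This proves the claim.

By analyticity, some derivative of $v$ is nonzero somewhere on $Z$.
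Take one of least order; the order is positive because $v=0$ on $Z$.
Then some component $g$ of a derivative of one order less vanishes on $Z$, while $\nabla g(z)\ne0$ at some $z\in Z$.
Every tangent set at $z$ is orthogonal to $\nabla g(z)$.
\end{proof}

\begin{corollary}\label{cor:subspace}
If all blow-ups of a nonempty closed set $Y$ are balanced, then one of them is a linear subspace.
\end{corollary}

\begin{proof}
Choose a blow-up $Z$ whose span $L$ has the least dimension.
Suppose that there is $t\in L\setminus Z$, and let $z\in Z$ be nearest to $t$.
A tangent set of $Z$ at $z$ lies in $\{y\in L:y\cdot(z-t)\ge0\}$.
Lemma~\ref{lem:half} then gives a blow-up of $Y$ with a smaller span.
So $Z=L$.
\end{proof}

\subsection{Improvement of flatness}\label{sub:flat}

The following lemma turns flatness at one scale into smoothness.

\begin{lemma}\label{lem:flat}
Assume \eqref{eq:stable} and \eqref{eq:repro} for powers of $2$.
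Let $2^{j_i}(\XX-x_i)\to Z$ be a blow-up contained in a subspace $L$ of dimension $d$.
Then for every large $i$, one of the following holds.
\begin{enumerate}
\item[\rm(i)] $x_i$ is a smooth point of dimension $d$.
\item[\rm(ii)] $d\ge1$, and every neighborhood of $x_i$ contains a point of $\XX$ with a tangent set in a half $d$-plane.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y=(y',y'')\in L\times L^\perp$.

\emph{Step 1: one improvement.}
Let $x\in\XX$, and let $r=1/n$ for a large power $n$ of $2$.
Let $G:\RR^D\to L^\perp$ be a polynomial of degree at most $m$, and let $\|G\|$ be the sum of the norms of its Taylor coefficients at $x$.
Suppose that
\[
|G(y)|\le\eta\,(1+|y-x|/r)^{m+1},\qquad y\in\XX.
\]
By localization and \eqref{eq:stable}, on $B(x,r)$ the derivatives of order $j$ of $a_n$ are $O(r^{-j}|a_n(x)|)$.
Those of $\int G(y)K_n(\cdot,y)\,d\nu_n(y)$ are $O(\eta r^{-j}|a_n(x)|)$.
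In particular, $|a_n|\ge|a_n(x)|/2$ on $B(x,c_0r)$ for some $c_0>0$.
On this ball, the derivatives of order $j\le m+1$ of $\sigma_n(G)$ are therefore $O(\eta r^{-j})$.

Let $T$ be the Taylor polynomial of degree $m$ of $\sigma_n(G)$ at $x$.
Then, for a constant $c_1$,
\begin{equation}\label{eq:step}
|\nabla^jT(x)|\le c_1\eta r^{-j},\qquad
|G(y)-T(y)|\le c_1\eta\Big(\frac{|y-x|}r\Big)^{m+1}+c_1\|G\|r^\gamma\quad(y\in\XX).
\end{equation}
For $|y-x|\le c_0r$, the second bound follows from Taylor's theorem and the estimate $\|\sigma_n(G)-G\|_\XX\ls\|G\|r^\gamma$ given by \eqref{eq:repro}.
For other $y$, both $|G(y)|$ and $|T(y)|$ are $O(\eta(|y-x|/r)^{m+1})$.

\emph{Step 2: iteration.}
As $\gamma<m+1$, we may fix a power $\theta\le1/2$ of $2$ with $c_1\theta^{m+1}\le\theta^\gamma/2$.
Fix a small $\epsilon>0$, and then take $i$ large.
Put
\[
r=2^{-j_i},\qquad r_l=\theta^lr,\qquad A=\epsilon r^{1-\gamma}.
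\]
For $x\in\XX\cap B(x_i,r/2)$, let $G_0(y)=y''-x''$.
Let $G_{l+1}=G_l-T_l$, where $T_l$ is obtained from $G_l$ by Step 1 at scale $r_l$.
We claim that
\begin{equation}\label{eq:induct}
|G_l(y)|\le Ar_l^\gamma(1+|y-x|/r_l)^{m+1},\qquad y\in\XX,\ l\ge0.
\end{equation}
For $l=0$, this is trivial when $|y-x|\ge r/\epsilon$, and otherwise follows from the convergence to $Z\subset L$.
Suppose that it holds up to $l$.
Since $\gamma>m$ and $A\to\infty$, the first bound in \eqref{eq:step} gives
\[
\|G_l\|\ls1+A\sum_{j<l}r_j^{\gamma-m}\ls1+Ar^{\gamma-m}=o(A)\qquad(i\to\infty),
\]
uniformly in $l$ and $x$.
So $c_1\|G_l\|\le A\theta^\gamma/2$ for large $i$, and the second bound in \eqref{eq:step} gives \eqref{eq:induct} for $l+1$.

The polynomials $G_l$ converge to a polynomial $G$.
For $|y-x|\le r_l$,
\[
|G(y)-G_l(y)|\ls A\sum_{j\ge l}r_j^{\gamma-m}r_l^m\ls Ar_l^\gamma.
\]
With \eqref{eq:induct}, this shows that $|G(y)|\ls A|y-x|^\gamma$ on $\XX\cap B(x,r)$.

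\emph{Step 3: the graph.}
Put $\tilde G(\zeta)=G(x+r\zeta)/r$.
By \eqref{eq:step}, the polynomial $\tilde G(\zeta)-\zeta''$ has coefficients $O(\epsilon)$.
Moreover, $\tilde G(0)=0$, and $|\tilde G(\zeta)|\ls\epsilon|\zeta|^\gamma$ whenever $|\zeta|\le1$ and $x+r\zeta\in\XX$.
For such $\zeta$ it follows that $|\zeta''|\ls\epsilon|\zeta|$.
So, if $\epsilon$ is small, $\XX\cap B(x_i,r/2)$ is the graph of a $1$-Lipschitz map $u$ on a compact set $F\subset L$.

By the implicit function theorem, the equation $\tilde G=0$ has a solution $\zeta''=\varphi(\zeta')$ on $|\zeta'|\le1$, with derivatives bounded independently of $x$.
Also, $|\zeta''-\varphi(\zeta')|\le2|\tilde G(\zeta)|$ for $|\zeta|\le1$.
Replacing $\varphi$ by its Taylor polynomial, we get a polynomial $P_x$ of degree at most $m$ such that
\begin{equation}\label{eq:jet}
|u(t)-P_x(t)|\ls r^{1-\gamma}|t-x'|^\gamma,\qquad t\in F,
\end{equation}
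uniformly in $x$.

If $x_i'$ is interior to $F$ in $L$, which is always so when $d=0$, then Proposition~\ref{prop:holder}(a) gives (i).
Otherwise, take $t\in L\setminus F$ as close to $x_i'$ as we please, and let $x'\in F$ be nearest to $t$.
The point $x=(x',u(x'))$ is close to $x_i$.
By \eqref{eq:jet}, each tangent set at $x$ lies in the graph of the derivative of $P_x$ at $x'$.
Its projection to $L$ lies in $\{s:s\cdot(x'-t)\ge0\}$.
This gives (ii).
\end{proof}

We record one consequence.
By Lemmas~\ref{lem:balanced} and~\ref{lem:half}, alternative (ii) produces a blow-up of $\XX$ in a subspace of dimension $d-1$.
So, by \eqref{eq:dim},
\begin{equation}\label{eq:noholes}
\text{alternative (ii) is impossible if $\XX$ is the support of a $d$-regular measure.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
(a) The smooth points clearly form an open set.
Let $U\ne\emptyset$ be open in $\XX$.
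Among the blow-ups whose centers converge to a point of $U$, choose one whose span has the least dimension $d$, and apply Lemma~\ref{lem:flat}.
In case (ii), Lemma~\ref{lem:half} would give another such blow-up in a subspace of dimension $d-1$.
So (i) holds, and $U$ contains a smooth point.

(b) By \eqref{eq:dim}, every smooth point has dimension $q$, so $q$ is an integer by (a).
Let $\Sigma$ be the closed set of remaining points, and suppose that $\nu(\Sigma)>0$.
Let $x$ be a point of $\nu$-density of $\Sigma$.
Since $\nu$ is regular, $\dist(y,\Sigma)=o(|y-x|)$ for $y\in\XX$.
Hence every blow-up of a tangent set $Y$ at $x$ is a blow-up of $\XX$ with centers in $\Sigma$.
By Corollary~\ref{cor:subspace}, one of these is a subspace, necessarily of dimension $q$.
By Lemma~\ref{lem:flat} and \eqref{eq:noholes}, its centers are eventually smooth points, a contradiction.

(c) Suppose that $\int e_n\,d\nu\to0$.
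By Fubini's theorem, for each fixed integer $R$ the $\nu$-mean over $x$ of
\[
2^{jq}\int_{B(x,R2^{-j})}\sum_{l=0}^Re_{2^{j+l}}\,d\nu
\]
tends to $0$ as $j\to\infty$.
Choose $j_i\to\infty$ and $x_i\in\XX$ so that this quantity, with $R=i$, tends to $0$.
We may assume that $2^{j_i}(\XX-x_i)\to Y$.

Let $z\in Y$ and $l\ge0$, and apply the proof of Lemma~\ref{lem:balanced} to the blow-up $2^l(Y-z)$.
Integrate \eqref{eq:vi} over a ball against the rescaled copies of $\nu$.
This shows that $v=0$ almost everywhere for their limit measure.
That measure has support $2^l(Y-z)$ and $v$ is continuous, so this set is balanced.
By the first claim of Lemma~\ref{lem:balanced}, all blow-ups of $Y$ are balanced.
Corollary~\ref{cor:subspace} and \eqref{eq:dim} now show that $q$ is an integer.
\end{proof}

\subsection{The integral operator without weights}\label{sub:integral}

From now on, $\nu_n=\nu$ in \eqref{eq:sigma}.
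We first exclude all exceptional points.

\begin{lemma}\label{lem:every}
Let $\nu$ be $q$-regular.
Suppose that $|a_n|\gs n^{-q}$ on $\XX$ and that \eqref{eq:repro} holds, for all large integers $n$.
Then $q$ is an integer, and every point of $\XX$ is a smooth point of dimension $q$.
\end{lemma}

\begin{proof}
The weights are stable, with $S_0=q+1$.
Fix $x\in\XX$, and choose a tangent set $Z=\lim2^{j_i}(\XX-x)$ whose span $L$ has the least dimension $d$.
Let $\mu$ be a corresponding limit measure, as in Section~\ref{sub:blowups}.
For $s>0$ and $z\in L$, put
\[
A(s)=\int k(|y|^2/s^2)\,d\mu(y),\qquad v_s(z)=\int(y-z)k(|y-z|^2/s^2)\,d\mu(y).
\]
The hypotheses with $n=\lfloor2^{j_i}/s\rfloor$ give, in the limit, $|A(s)|\sim s^q$ and $v_s=0$ on $Z$.

Every tangent set of $Z$ at $0$ lies in the kernel of the derivative of $v_s:L\to L$ at $0$.
By the minimality of $d$, this derivative is zero.
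Its trace is
\[
-d\,A(s)-2\int\frac{|y|^2}{s^2}\,k'(|y|^2/s^2)\,d\mu(y)=sA'(s)-d\,A(s).
\]
Hence $A(s)$ is a multiple of $s^d$, and so $d=q$.
Now Lemma~\ref{lem:flat} and \eqref{eq:noholes} show that $x$ is a smooth point.
\end{proof}

Suppose next that $\XX$ is a $q$-dimensional $C^\gamma$ manifold without boundary, and that $d\nu=f_0\,d\HH^q$ with $f_0$ bounded.
Near a given point, $\XX$ has a graph chart $\psi(t)=(t,u(t))$, $t\in\RR^q$.
In this chart $d\nu=w(t)\,dt$, where
\[
w=(f_0\circ\psi)\sqrt{\det(\psi'^{\,T}\psi')}.
\]
Thus $f_0$ is $C^{\gamma-1}$ exactly when $w$ is.
We multiply $u$ and $w$ by a smooth cutoff that equals $1$ near the point, so that they are defined on $\RR^q$.
With $r=1/n$ and $\Delta g=(g(t+rs)-g(t))/r$, put
\[
B_n[g,w](t)=\int_{\RR^q}\Delta g\;k_n(|\Delta\psi|^2)\,w(t+rs)\,ds.
\]
By localization, for $t$ in a small ball $U$, for $x=\psi(t)$, and for every $S$,
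\begin{equation}\label{eq:chart}
a_n(x)\big(\sigma_n(f)(x)-f(x)\big)=r^{q+1}B_n[f\circ\psi,w](t)+O(r^S).
\end{equation}
The first $q$ coordinates of $\Delta\psi$ equal $s$.
The same is true of each approximation to $\Delta\psi$ used below, and of the segment between the two.
At all such points, the kernel and its derivatives decay faster than every power of $|s|$.

\begin{lemma}\label{lem:direct}
Let the kernels be adapted to $(q,\gamma)$, and let $\nabla g\in C^{\gamma-1}(\RR^q)$.
Let $w$ belong to $C^{\gamma-1}(\RR^q)$, or be a polynomial of degree $<\gamma-1$.
Then $|B_n[g,w]|\ls r^{\gamma-1}$ on $U$, uniformly for $\nabla g$ and $w$ in bounded sets.
\end{lemma}

\begin{proof}
Replace $g$ and $\psi$ by their Taylor polynomials of degree $m$ at $t$, and $w$ by that of degree $m-1$.
This changes $B_n$ by $O(r^{\gamma-1})$.
Let $T=\psi'(t)$.
The three factors now involve finite sums
\[
\Delta g=\sum_{j\ge0}r^jg_{j+1}(s),\qquad|\Delta\psi|^2=|Ts|^2+\sum_{j\ge1}r^j\pi_{j+2}(s),\qquad w(t+rs)=\sum_{j\ge0}r^jw_j(s),
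\]
where each subscript is the degree of a homogeneous polynomial.

Keeping $k_n$ fixed, expand the integrand in powers of $r$ up to $r^{m-1}$.
The remainder contributes $O(r^m)$, which is $O(r^{\gamma-1})$.
The coefficient of $r^j$ is a sum of terms $p(s)k_n^{(i)}(|Ts|^2)$, with $p$ homogeneous of degree $j+1+2i$.
If $j$ is even, these terms are odd in $s$ and integrate to zero.

Let $j+1=2l$, so that $0<2l<\gamma$.
Change variables linearly so that $|Ts|$ becomes $|s|$, pass to polar coordinates, and integrate by parts $i$ times.
The integral becomes a bounded multiple of $\int k_n(|s|^2)|s|^{2l}\,ds$.
By \eqref{eq:moments}, it contributes $O(r^{2l-1}r^{\gamma-2l})=O(r^{\gamma-1})$.
\end{proof}

\begin{lemma}\label{lem:density}
Let the kernels be adapted to $(q,\gamma)$.
If $\|\sigma_n(\id)-\id\|_\XX=O(n^{-\gamma})$, then $f_0$ agrees almost everywhere with a function in $C^{\gamma-1}(\XX)$.
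\end{lemma}

\begin{proof}
Let $g(t)=t$, so that $\Delta g=s$.
By \eqref{eq:chart} and $|a_n|\ls r^q$, we have $|B_n[g,w]|\ls r^{\gamma-1}$ on $U$.
We prove that $w$ is locally $C^\beta$ for $\beta=\gamma-m,\gamma-m+1,\dots,\gamma-1$ in turn.
Put $b=\max(\beta-1,0)$.
We may assume that $w\in C^b(\RR^q)$ if $b>0$, and that $w$ is bounded if $b=0$.

Let $t_0$ belong to the concentric half of $U$.
Let $W$ be the Taylor polynomial of degree $\lfloor b\rfloor$ of $w$ at $t_0$ if $b>0$, and let $W=0$ if $b=0$.
Then $R(\zeta)=(w-W)(t_0+r\zeta)$ satisfies $|R(\zeta)|\ls r^b|\zeta|^b$.
Put $T=\psi'(t_0)$ and $H_n(s)=s\,k_n(|Ts|^2)$.
We claim that
\begin{equation}\label{eq:wavelet}
|(H_n*R)(\zeta)|\ls r^\beta(1+|\zeta|)^\gamma,\qquad\zeta\in\RR^q.
\end{equation}
Let $t=t_0+r\zeta$.
If $t\notin U$, then $r|\zeta|\gs1$, and the claim follows from the bound on $R$.
If $t\in U$, Lemma~\ref{lem:direct} applied to $W$ gives $|B_n[g,w-W](t)|\ls r^{\gamma-1}$.
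With $\kappa=\min(1,\gamma-1)$,
\[
|\Delta\psi-Ts|\ls r^\kappa|s|(|\zeta|+|s|)^\kappa.
\]
Hence $B_n[g,w-W](t)$ differs from $-(H_n*R)(\zeta)$ by $O(r^{b+\kappa}(1+|\zeta|)^{b+\kappa})$.
Since $\beta\le b+\kappa\le\gamma$, this proves \eqref{eq:wavelet}.

The Fourier transform of $k(|s|^2)$ on $\RR^q$ is radial and not constant.
So its gradient has no zeros on some closed shell $\{|\xi|\in J\}$, where $J\subset(0,\infty)$ is a compact interval of positive length.
Let $\Lambda=(T^TT)^{1/2}$, which is bounded together with its inverse.
It follows that, for large $n$,
\[
|\hat H_n(\xi)|\gs1\qquad\text{whenever }|\Lambda^{-1}\xi|\in J.
\]

Now let $\hat\phi\in C_c^\infty(\RR^q\setminus\{0\})$.
By a finite partition of unity, we may assume that $\hat\phi$ is supported in a ball that is very small compared with its distance from $0$.
Then, for each $t_0$ and each small $\rho$, there is $r=1/n\sim\rho$ such that $\phi_1(\zeta)=(r/\rho)^q\phi(r\zeta/\rho)$ has its spectrum in $\{|\Lambda^{-1}\xi|\in J\}$.
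Define $\Gamma$ by $\hat\Gamma=\hat\phi_1\overline{\hat H_n}/|\hat H_n|^2$.
These vector valued functions are bounded in the Schwartz space, and $\phi_1=\sum_{i=1}^q\Gamma_i*H_{n,i}$.
As $\phi_1$ annihilates polynomials and $H_n$ is odd, \eqref{eq:wavelet} gives
\[
\left|\int\phi(s)w(t_0+\rho s)\,ds\right|=\left|\int\phi_1R\right|=\left|\int\Gamma\cdot(H_n*R)\right|\ls\rho^\beta.
\]
Proposition~\ref{prop:holder}(b) completes the induction.
\end{proof}

\subsection{Discretization}\label{sub:discrete}

We first pass from the statistical statement to the hypotheses of Lemma~\ref{lem:every}.

\begin{lemma}\label{lem:stat}
Assume \eqref{eq:ball}, and suppose that the one-shot method learns at order $\gamma$.
Then $\nu$ is $q$-regular, $|a_n|\gs n^{-q}$ on $\XX$ for large $n$, and \eqref{eq:repro} holds.
\end{lemma}

\begin{proof}
Fix $x\in\XX$ and a large $n$.
Take $\delta=1/n$ and the least permitted $M$, so that $M\sim n^{q+2\gamma}\log n$.

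\emph{Regularity.}
Let $\rho=A/n$.
Choose $f$ supported in $B(x,\rho)$, with $\|f\|_{C^\gamma}\le1$ and $0\le f\le f(x)=c\rho^\gamma$.
Fix $A$ so that $cA^\gamma>2C$.
Consider labels $\pm1$ with conditional mean either $f$ or $0$.
The value $F_n(\mathcal{D};x)$ distinguishes these two cases, with both error probabilities at most $1/n$.
The Kullback--Leibler divergence between the laws of the two samples is at most $M\int f^2d\nu$.
So the Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsybakov} gives
\[
\frac2n\ge\frac12\exp\big(-Mc^2\rho^{2\gamma}\nu(B(x,\rho))\big).
\]
Hence $\nu(B(x,\rho))\gs\rho^q$.

\emph{The denominator.}
Let the labels be independent uniform signs, so that $f=0$, and write $\kappa_j=K_n(x,y_j)$.
Since $k(0)\ne0$, we have $|\kappa_j|\ge c_0$ when $|y_j-x|\le c_0/n$, for some $c_0>0$.
By regularity and Chebyshev's inequality, with probability at least $1/2$ there are $N\gs n^{2\gamma}\log n$ such indices, and
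\[
\Big|\sum_j\kappa_j\Big|\ls M|a_n(x)|+n^\gamma\sqrt{\log n}.
\]
Condition on such points $y_j$.
From these indices form $L=\lfloor(\log n)/10\rfloor$ disjoint blocks of size $\lfloor N/L\rfloor$.
By symmetry and the Paley--Zygmund inequality, the sum of $z_j\kappa_j$ over a block is $\gs\sqrt{N/L}$ with probability at least $1/11$.
The sum over all the other indices is nonnegative with probability at least $1/2$.

Altogether, with probability at least $11^{-L}/4>1/n$, the displayed bound holds and $\sum_jz_j\kappa_j\gs\sqrt{NL}\gs n^\gamma\log n$.
This event must meet the event $|F_n(\mathcal{D};x)|\le Cn^{-\gamma}$.
Therefore
\[
n^{2\gamma}\log n\ls M|a_n(x)|+n^\gamma\sqrt{\log n},
\]
which gives $|a_n(x)|\gs n^{-q}$.

\emph{The bias.}
Take $z=f(y)$, keep $n$ fixed, and let $M\to\infty$.
By the law of large numbers, $F_n(\mathcal{D};x)\to\sigma_n(f)(x)$, so $|\sigma_n(f)(x)-f(x)|\le Cn^{-\gamma}$.
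On $\XX$, every polynomial agrees with a multiple of some $f$ with $\|f\|_{C^\gamma}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Lemmas~\ref{lem:stat} and~\ref{lem:every}.
A $q$-regular measure on a compact $q$-dimensional $C^1$ manifold has a density $f_0\sim1$.
So Lemma~\ref{lem:density} gives the necessity in (b).

For sufficiency, cover $\XX$ by finitely many charts as above.
A change of variables shows that
\[
n^qa_n(x)\to f_0(x)\int_{\RR^q}k(|s|^2)\,ds
\]
uniformly on $\XX$, so $|a_n|\gs n^{-q}$ for large $n$.
By \eqref{eq:chart} and Lemma~\ref{lem:direct}, $\|\sigma_n(f)-f\|_\XX\ls n^{-\gamma}$.

The variables $z_jK_n(x,y_j)$ are bounded, and by \eqref{eq:ball} their second moments are $O(n^{-q})$.
Apply Bernstein's inequality at each point of an $n^{-q-\gamma-1}$-net of $\XX$, whose size is polynomial in $n$.
With probability at least $1-\delta/2$, at all these points,
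\[
\bigg|\frac1M\sum_jz_jK_n(x,y_j)-a_n(x)\sigma_n(f)(x)\bigg|\ls\sqrt{\frac{n^{-q}\log(n/\delta)}M}+\frac{\log(n/\delta)}M\ls n^{-q-\gamma}.
\]
The kernel has Lipschitz constant $O(n)$, so the bound extends to all of $\XX$.
The same argument with $z_j=1$ controls the denominator.
Division gives $\|F_n(\mathcal{D};\circ)-\sigma_n(f)\|_\XX\ls n^{-\gamma}$, with probability at least $1-\delta$.
\end{proof}

\subsection{Arbitrary distributions}\label{sub:general}

We now prove Theorem~\ref{thm:general}.
The set $E^*$ is the union of the closed sets
\[
E=\{x:|b_r(x)|\le r^{1+\alpha}\text{ for }0<r\le\alpha\},\qquad\alpha=1,\tfrac12,\tfrac13,\dots,
\]
so it suffices to treat one of them.
In this section, the meaning of ``small'' may depend on $x$.

Let $Y$ have the law $p_r(x)^{-1}e^{-|y-x|^2/2r^2}d\nu(y)$, and let $V_r(x)$ be the covariance matrix of $Y/r$.
Differentiating \eqref{eq:gauss}, we find that the derivative of $b_r$ is $V_r-I$.
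Its second derivative is $r^{-4}$ times the third central moment of $Y$.
Also,
\begin{equation}\label{eq:lambda}
\lambda_r(x):=r\,\partial_r\log p_r(x)=r^{-2}\,\mathbb{E}|Y-x|^2\ge\operatorname{tr}V_r(x).
\end{equation}
The number $\lambda_r(x)$ plays the role of the dimension at scale $r$.
For $x\in E$, we measure flatness by
\[
\beta_d(x,\rho)=\min_{\dim L=d}\ \max_{y\in E\cap B(x,\rho)}\frac{\dist(y-x,L)}\rho.
\]

\begin{lemma}\label{lem:taylor}
For $\nu$-almost every $x\in E$ and all small $r$, with $\ell=\log(1/r)$,
\begin{gather}
e^{-1/2}\nu(B(x,r))\le p_r(x)\le2\nu(B(x,r\ell)),\label{eq:pball}\\
|(V_r(x)-I)(y-x)|\ls r^{1+\alpha}+\ell^3|y-x|^2/r,\qquad y\in E\cap B(x,r).\label{eq:cov}
\end{gather}
\end{lemma}

\begin{proof}
By the differentiation theorem for Radon measures \cite[Theorem 2.12]{mattila}, for $\nu$-almost every $x$ we have $\nu(B(x,r))\ge r^{D+1}$ for small $r$.
Then $p_r\gs r^{D+1}$ on $B(x,r)$.
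Beyond distance $r\ell$ from its center, the Gaussian is smaller than every power of $r$, even after multiplication by the cube of the distance.
This gives \eqref{eq:pball}.
It also bounds the third central moment by $O((r\ell)^3)$ for every center in $B(x,r)$.
Taylor's theorem for $b_r$, together with $|b_r(x)|,|b_r(y)|\le r^{1+\alpha}$, gives \eqref{eq:cov}.
\end{proof}

The next lemma replaces a doubling assumption.

\begin{lemma}\label{lem:BC}
For $\nu$-almost every $x\in E$, the following holds for every $d\in\{0,\dots,D\}$, every rational $\eta\in(0,1)$ and all small $\rho$.
If $\beta_d(x,\rho)\le\rho^\eta$, then $\lambda_s(x)\le d+1/2$ for some $s\in[\rho^{1+\eta},\rho]$.
\end{lemma}

\begin{proof}
Fix $d$, $\eta$ and a large constant $c=c(D)$.
For $\varrho=2^{-j}$, let $A_j$ be the set of $x\in E$ with both of the following properties:
\begin{enumerate}
\item $E\cap B(x,\varrho)$ can be covered by $c\varrho^{-\eta d}$ sets of diameter at most $\varrho^{1+\eta}$;
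\item $\nu(B(x,\varrho^{1+\eta}))\le\varrho^{\eta(d+1/4)}\nu(B(x,\varrho))$.
\end{enumerate}
Partition $\RR^D$ into cubes $R$ of diameter $\varrho$, and let $R^*$ be the closed $\varrho$-neighborhood of $R$.
By the first property, $A_j\cap R$ is covered by at most $c\varrho^{-\eta d}$ balls of radius $\varrho^{1+\eta}$ with centers in $A_j\cap R$.
By the second, its outer measure is at most $c\varrho^{\eta/4}\nu(R^*)$.
The sets $R^*$ have bounded overlap, so $A_j$ has outer measure $O(2^{-j\eta/4})$.
By the Borel--Cantelli lemma, almost every $x$ lies in only finitely many $A_j$.

Suppose that the conclusion fails at a small $\rho$, and take $\varrho=2^{-j}\in(\rho/2,\rho]$.
The first property follows from $\beta_d(x,\rho)\le\rho^\eta$.
Put $s_1=\rho^{1+\eta}$ and $s_2=\varrho/\log^2(1/\rho)$.
Since $\lambda_s(x)>d+1/2$ on $[s_1,s_2]$, \eqref{eq:lambda} and \eqref{eq:pball} give
\[
\nu(B(x,\varrho^{1+\eta}))\ls p_{s_1}(x)\le(s_1/s_2)^{d+1/2}p_{s_2}(x)\ls(s_1/s_2)^{d+1/2}\nu(B(x,\varrho)).
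\]
For small $\rho$ this implies the second property, so $x\in A_j$.
This cannot happen for arbitrarily small $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $x\in E$ satisfying Lemmas~\ref{lem:taylor} and~\ref{lem:BC}, and omit it from the notation.
Let $d=d(x)\ge0$ be the least integer such that $\lambda_r\le d+1/2$ for arbitrarily small $r$.
Since $\beta_D=0$, Lemma~\ref{lem:BC} shows that $d\le D$.
If $d\ge1$, the same lemma and the minimality of $d$ show that, for every $\eta>0$,
\begin{equation}\label{eq:nonflat}
\beta_{d-1}(\rho)>\rho^\eta\qquad\text{for all small }\rho.
\end{equation}

\emph{Step 1: the upper $d$-density is finite.}
This is trivial for $d=0$, so let $d\ge1$.
Suppose that at most $d-1$ eigenvalues of $V_r$ lie within $r^{\alpha/4}$ of $1$.
Use the span of their eigenvectors and \eqref{eq:cov}, at the radius $\rho=r^{1+\alpha/2}$.
This gives $\beta_{d-1}(\rho)\ls\ell^3r^{\alpha/4}$, which contradicts \eqref{eq:nonflat} for small $r$.

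As $V_r$ is positive semidefinite, it follows that $\lambda_r\ge d(1-r^{\alpha/4})$ for all small $r$.
Integrating \eqref{eq:lambda}, we find that $p_r=O(r^d)$.
Hence $\nu(B(x,r))=O(r^d)$.

\emph{Step 2: $E$ is flat at all small scales.}
Call $r$ \emph{good} if $\lambda_r\le d+1/2$.
For such $r$, at most $d$ eigenvalues of $V_r$ exceed $(d+1/2)/(d+1)$.
So \eqref{eq:cov} gives $\beta_d(\rho)\ls r^{1+\alpha}/\rho+\ell^3\rho/r$ for $\rho\le r$.
In particular, if $r$ is good and small, then
\begin{equation}\label{eq:window}
\beta_d(\rho)\le r^{\alpha/10}\le\rho^{\alpha/20},\qquad\rho\in I_r:=[r^{1+7\alpha/8},r^{1+\alpha/8}].
\end{equation}
Apply Lemma~\ref{lem:BC} at the right endpoint of $I_r$.
We obtain a good $s$ with
\[
r^{(1+\alpha/8)(1+\alpha/20)}\le s\le r^{1+\alpha/8}.
\]
The intervals $I_s$ and $I_r$ overlap, because $(1+\alpha/8)^2(1+\alpha/20)\le1+7\alpha/8$.
Starting from one small good scale and repeating, we obtain $\beta_d(\rho)\le\rho^{\alpha/20}$ for all small $\rho$.

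\emph{Step 3: $E$ has a tangent plane at $x$.}
If $d=0$, Step 2 says that $x$ is isolated in $E$.
Otherwise, let $L_\rho$ attain $\beta_d(\rho)$, and put $\eta=\alpha/(40D)$.
By \eqref{eq:nonflat}, we can choose $y_1,\dots,y_d\in E\cap B(x,\rho)$ so that each $y_i-x$ is at distance at least $\rho^{1+\eta}$ from the span of its predecessors.
The matrix with columns $(y_i-x)/\rho$ then has least singular value $\gs\rho^{d\eta}$.
Its columns are within $O(\rho^{\alpha/20})$ of both $L_\rho$ and $L_{2\rho}$.
So the angle between these subspaces is $O(\rho^{\alpha/40})$.
Hence the subspaces $L_{2^{-j}}$ converge to some $L$, and
\[
\dist(y-x,L)=o(|y-x|),\qquad y\in E,\ y\to x.
\]

\emph{Conclusion.}
The points at which $E$ has such a $d$-dimensional tangent plane are covered by countably many Lipschitz $d$-graphs.
Up to an $\HH^d$-null set, these graphs are covered by countably many $C^1$ submanifolds \cite[Lemma 15.13 and Theorem 15.21]{mattila}.
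On the set where its upper $d$-density is finite, $\nu$ is absolutely continuous with respect to $\HH^d$ \cite[Theorem 6.9]{mattila}.
Sorting the points of $E$ by the value of $d(x)$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

One-shot kernel approximation does not estimate a manifold, but beyond Lipschitz smoothness it works only where there is one.
For the kernels of \cite{MO}, we have shown that learning at order $\gamma$ is equivalent to the data coming from a positive $C^{\gamma-1}$ density on a $C^\gamma$ manifold without boundary.
Stable weights can correct a rough density, and sometimes a crossing, but they cannot make a fractal learnable at any order greater than one.
For the Gaussian kernel, an almost everywhere form of the converse holds for every distribution.

These are statements about kernel averages, required to succeed at all large $n$ or at all large powers of $2$.
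They are not lower bounds for arbitrary estimators.
The following questions remain open.
\begin{itemize}
\item What is the exact characterization at integer orders, where one expects Zygmund classes, or bounded mean curvature for the Gaussian at order two?
\item How large can the exceptional set in Theorem~\ref{thm:weights} be, and can it be nonempty for a regular set with positive weights?
\item Condition \eqref{eq:repro} involves no labels. Can a finite sample version, with constants independent of $D$, give a practical test of the manifold hypothesis in the spirit of \cite{FMN}?
\end{itemize}

\appendix
\section{The spherical polynomial kernels}

We prove Proposition~\ref{prop:kernel}, using two facts recorded in \cite[Propositions 4.1 and 4.2]{MO}.
For every $S$ and every $g\in C^\infty(\SS^q)$,
\begin{equation}\label{eq:known}
|\Phi_{n,q}(\cos\theta)|\ls\frac{n^q}{(1+n\theta)^S}\quad(0\le\theta\le\pi),\qquad
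\int_{\SS^q}\Phi_{n,q}(x\cdot y)g(y)\,d\mu_q^*(y)=g(x)+O(n^{-S}),
\end{equation}
where $\mu_q^*$ is the normalized volume measure.

\emph{Localization.}
On the sphere, $x\cdot y=1-|x-y|^2/2$.
So we set $k_n(t)=n^{-q}\Phi_{n,q}(1-t/2n^2)$ for $0\le t\le4n^2$.
By \eqref{eq:known}, $k_n$ decays faster than every power, uniformly in $n$.
By Markov's inequality for polynomials, each derivative of $k_n$ is bounded uniformly in $n$.
The interpolation inequality $\|g^{(j)}\|_\infty^2\ls\|g\|_\infty\|g\|_{C^{2j}}$ on unit intervals then gives rapid decay of all derivatives.
Seeley's extension operator \cite{seeley} continues $k_n$ smoothly, with the same bounds, so that it vanishes for $t\ge4n^2+1$.

\emph{The limit.}
We have $Z_\ell(1)/\ell^{q-1}\to2/(q-1)!$ and $|Z_\ell|\le Z_\ell(1)$ on $[-1,1]$.
By the Mehler--Heine formula \cite[Theorem 8.1.1]{szego},
\[
\frac{Z_\ell(\cos(u/\ell))}{Z_\ell(1)}\to j_q(u):=\Gamma(q/2)(2/u)^{q/2-1}J_{q/2-1}(u)
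\]
locally uniformly.
Convergence of Riemann sums gives
\[
k_n(t)\to k(t)=\frac2{(q-1)!}\int_0^1h(u)j_q(u\sqrt t)\,u^{q-1}\,du,\qquad k(0)>0.
\]
The function $j_q$ is even and entire of exponential type.
So $K(y)=k(|y|^2)$ is a Schwartz function with an entire extension of exponential type.
By the Paley--Wiener theorem, $\hat K\in C_c^\infty(\RR^D)$.
Hence $K$ decays rapidly in every strip.

\emph{Moments.}
Let $x$ be the north pole of $\SS^q$.
The chart
\[
y(s)=\big(s\sqrt{1-|s|^2/4},\,1-|s|^2/2\big),\qquad|s|<2,
\]
satisfies $|y(s)-x|=|s|$, and in it $d\mu_q^*=\omega(s)\,ds$ with $\omega$ smooth and positive.
Let $\chi$ be a smooth cutoff supported in $|s|<1$ and equal to $1$ near $0$.
Apply \eqref{eq:known} to $g(y(s))=|s|^{2l}\chi(s)/\omega(s)$, and rescale $s$ by $n$.
For every $S$, we obtain
\[
\int_{\RR^q}k_n(|s|^2)|s|^{2l}\,ds=\frac{\delta_{l,0}}{\omega(0)}+O(n^{-S}).
\]
This proves \eqref{eq:moments} for every $\gamma$. \qed

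\end{document}
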